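\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Rpp}{\mathbb{R}_{>0}}
\newcommand{\Pms}{\mathcal{P}_*}
\newcommand{\hk}{\hat\kappa}
\newcommand{\hks}{\hat\kappa^\star}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
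\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\diag}[1]{\operatorname{diag}(#1)}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Follow}{\mathsf{Follow}}

\title{Quadratic complementarity problems with bounded handicap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear complementarity problems can be solved in time polynomial in the input size and the handicap number of the matrix. E.-Nagy and V\'egh recently replaced the handicap by its optimum over all row rescalings. For nonlinear, non-monotone maps, the known interior point bounds require a smoothness condition in addition to a bounded handicap. We show that no such condition is needed in degree two. Let $F$ be a polynomial map of degree at most two with rational coefficients, and suppose that its optimized handicap number $\hks(F)$ on the unit box is finite. We compute a point with complementarity gap at most $\varepsilon$ on this box in time $\sqrt{1+\hks(F)}$ times a polynomial in the input size, $\log(1/\varepsilon)$, and $\log(2+\hks(F))$. The algorithm is given neither the rescaling nor $\hks(F)$, and it does not use the ellipsoid method.

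The proof rests on an inverse function theorem for quadratic maps. If the inverse Jacobian is bounded on a real ball, then along every line the inverse map extends holomorphically to a disc whose radius depends neither on the second derivative nor on the dimension. The same theorem yields a polynomial-time algorithm for approximate fixed points of quadratic maps that are nonexpansive in an unknown norm, provided that nonexpansiveness holds on a ball four times as large as one containing a fixed point.
\end{abstract}

\section{Introduction}

For a continuous map $F\colon\R^n\to\R^n$, the complementarity problem on the unit box asks for a point $x\in[0,1]^n$ such that
\begin{equation}\label{eq:CP}\tag{CP$(F)$}
x_i<1\ \Rightarrow\ F_i(x)\ge 0\, ,\qquad x_i>0\ \Rightarrow\ F_i(x)\le 0\qquad\forall i\in[n]\, .
\end{equation}
A solution exists by Brouwer's theorem, but it may be irrational. We call $x\in[0,1]^n$ an \emph{$\varepsilon$-solution} if
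\[
\gap_F(x)\coloneqq\max_{x'\in[0,1]^n}F(x)^\top(x-x')\le\varepsilon\, .
\]
Without the upper bounds, the problem becomes $x\ge\0$, $F(x)\ge\0$, $x^\top F(x)=0$. For $F(x)=\mM x+q$, this is the Linear Complementarity Problem (LCP). See \cite{cps,fp} for background.

We study \emph{quadratic maps}, meaning that every $F_i$ is a polynomial of degree at most two. Such a map describes, for example, the equilibria of a game in which player $i$ chooses $x_i\in[0,1]$ and has a cubic cost that is convex in $x_i$. This includes two-action games where the payoffs are sums of three-player interactions.

\paragraph{The handicap number}
Let $\alpha^+=\max\{\alpha,0\}$. A matrix $\mM\in\R^{n\times n}$ belongs to the class $\Pms(\kappa)$ if
\begin{equation}\label{eq:handicap}
\sum_{i=1}^n h_i(\mM h)_i+4\kappa\sum_{i=1}^n\big(h_i(\mM h)_i\big)^+\ge0\qquad\forall h\in\R^n\, .
\end{equation}
The least such $\kappa\ge0$ is the \emph{handicap number} $\hk(\mM)$, and $\hk(\mM)=\infty$ if there is none. Kojima, Megiddo, Noma, and Yoshise \cite{kmny} solved LCPs by an Interior Point Algorithm (IPA) that halves the gap in $O((1+\kappa)\sqrt n)$ iterations for $\mM\in\Pms(\kappa)$. Ma, V\'egh, and Vladu \cite{mvv} recently improved this to $O(\min\{(1+\kappa)\sqrt n,\,n^{9/8}\sqrt{1+\kappa}\})$.

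Multiplying the rows by positive numbers preserves the solutions, and may lower the handicap exponentially. E.-Nagy and V\'egh \cite{env} showed that an LCP can be solved in time polynomial in the input size and the best handicap attainable in this way. Both parameters extend to maps.

\begin{definition}
For a quadratic map $F$ with Jacobian $F'$, the \emph{handicap number} and the \emph{optimized handicap number} are
\[
\hk(F)\coloneqq\sup_{x\in[0,1]^n}\hk(F'(x))\, ,\qquad
\hks(F)\coloneqq\inf_{d\in\Rpp^n}\hk(\diag{d}F)\, .
\]
\end{definition}

Quadratic maps satisfy the \emph{midpoint identity}
\begin{equation}\label{eq:midpoint}
F(x)-F(x')=F'\Big(\frac{x+x'}2\Big)(x-x')\, .
\end{equation}
Hence, $\hk(F)\le\kappa$ is equivalent to the usual definition of a $\Pms(\kappa)$-map on the box, in which $h$ and $\mM h$ in \eqref{eq:handicap} are replaced by $x-x'$ and $F(x)-F(x')$. The monotone maps are those with $\hk(F)=0$. By compactness, $\hk(F)$ is finite whenever all principal minors of $F'$ are positive throughout the box.

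\paragraph{Nonlinear maps and smoothness conditions}
Monotone problems can be solved by the ellipsoid method \cite{luthi}. Its cuts are no longer valid when $\hk(F)>0$. The IPA analyses for nonlinear maps assume that the linearization error is controlled by the first derivative. A standard assumption is the \emph{scaled Lipschitz condition} of Zhu \cite{zhu}, see also Potra and Ye \cite{py}:
\begin{equation}\label{eq:slc}
\big\|x\circ\big(F(x+h)-F(x)-F'(x)h\big)\big\|\le \Theta\, h^\top F'(x)h
\end{equation}
for all $h$ that are small relative to $x$. Here, $\circ$ is the coordinate-wise product. Nesterov and Nemirovskii \cite{nn} treat monotone operators that are compatible with a barrier. For $\Pms(\kappa)$-maps, Jansen, Roos, Terlaky, and Yoshise \cite{jrty} and Peng, Roos, Terlaky, and Yoshise \cite{prty} obtained iteration bounds under smoothness conditions related to \eqref{eq:slc}.

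The handicap does not bound $\Theta$, even in degree two. For every $A>0$, the map $F(x)=(A^2x_1+Ax_2^2,\ x_2)$ is monotone on $[0,1]^2$. Taking $x=(\frac12,\frac12)$ and $h=(0,h_2)$ gives $\Theta\ge A/2$, which is exponential in the encoding length. Now take the direct sum with a fixed matrix of finite handicap and optimized handicap at least one, as in \cite[Proposition 1.6]{env}. The resulting maps have bounded handicap and exponential $\Theta$, and no row rescaling makes them monotone.

Thus, it is natural to ask whether a bounded handicap by itself guarantees efficient solvability beyond the affine case. We show that it does for all quadratic maps.

\subsection{Our contributions}

Throughout, $F$ is a quadratic map with rational coefficients of total encoding length $L$, and $\varepsilon\in(0,1]$. For a positive integer $\tau$, which serves as a guess on the handicap, we write
\[
\Lambda\coloneqq L+\log_2(2\tau/\varepsilon)\, .
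\]
Our algorithms move by \emph{series steps}. Such a step inverts one matrix and uses it to compute an initial segment of a power series.

\begin{theorem}\label{thm:handicap}
There is an algorithm that, given a rational quadratic map $F$, $\varepsilon\in(0,1]$, and an integer $\tau\ge1$, returns one of the following:
\begin{enumerate}[(i)]
\item An $\varepsilon$-solution to \ref{eq:CP}.
\item The correct conclusion that $\hk(F)>\tau$.
\end{enumerate}
It makes $O\big(\sqrt{n\tau}\,(L+\log(1/\varepsilon))\big)$ series steps. Each step uses $O(\Lambda)$ terms and $\poly(\Lambda)$ bit operations.
\end{theorem}

To our knowledge, no running time polynomial in $L$ and $\log(1/\varepsilon)$ was known for quadratic $\Pms(\kappa)$-maps for any fixed $\kappa>0$. The algorithm needs $O(\sqrt{n(1+\kappa)})$ matrix inversions per bit of accuracy. For unbounded $\kappa$, this is below the iteration bound of \cite{mvv} for affine maps, although a series step does more work than a Newton step.

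Our main result has the optimized handicap in place of the handicap.

\begin{theorem}\label{thm:main}
There is an algorithm that, given a rational quadratic map $F$, $\varepsilon\in(0,1]$, and an integer $\tau\ge1$, runs in time $\sqrt\tau\cdot\poly(\Lambda)$ and returns one of the following:
\begin{enumerate}[(i)]
\item An $\varepsilon$-solution to \ref{eq:CP}.
\item The correct conclusion that $\hks(F)\ge\tau$.
\end{enumerate}
Consequently, if $\hks(F)$ is finite, then an $\varepsilon$-solution can be found without knowing $\hks(F)$ in time
\[
\sqrt{1+\hks(F)}\cdot\poly\big(L,\log(1/\varepsilon),\log(2+\hks(F))\big)\, .
\]
\end{theorem}

Corollary~\ref{cor:orthant} transfers this to the nonnegative orthant when a bound on some solution is given.

The handicap bounds the length of the Newton direction, but it says little about how accurate the linearization is. Quantitative inverse function theorems such as Smale's \cite{smale} need a bound on the higher derivatives for this purpose. The following theorem removes that requirement for quadratic maps. It is the main ingredient of both algorithms.

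\begin{theorem}\label{thm:inverse}
Let $G\colon\R^N\to\R^N$ be a quadratic map with $G(\0)=\0$, and let $r\in\R^N$. Assume that for every $a\in\R^N$ with $\|a\|_2\le1$, the matrix $G'(a)$ is nonsingular and $\|G'(a)^{-1}r\|_2\le1$. Then there is a holomorphic map $x$ from the disc $\{t\in\C: |t|<1/25\}$ to $\C^N$ such that
\[
x(0)=\0\, ,\qquad G(x(t))=tr\, ,\qquad \|x(t)\|_2\le1\, .
\]
For real $t$, the vector $x(t)$ is real and $\|x(t)\|_2\le|t|$.
\end{theorem}

The assumption involves only real points and first derivatives. The conclusion bounds all derivatives of the solution curve, with an absolute constant. The statement is false in degree three: for $A>0$, the map $G(x)=x+Ax^3$ has $G'\ge1$ on $\R$, but the series of its inverse has radius of convergence $2/\sqrt{27A}$.

Let us sketch the proof. Applying \eqref{eq:midpoint} to a complex solution of $G(x)=tr$ and its conjugate gives $\|\operatorname{Im}x\|_2\le|\operatorname{Im}t|$, as long as $\operatorname{Re}x$ is in the unit ball. This inequality holds on \emph{every} branch of the complex solution set. A maximum principle then forces all these branches to stay near the origin for small $t$. Therefore, the number of solutions near the origin does not vary with $t$. It equals one at $t=0$, and so there is no room for a branch point.

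The midpoint identity also underlies the short proof of Wang's theorem \cite{wang} that the Jacobian conjecture holds in degree two, see \cite{bcw}. Maps with only real preimages over real points are studied as \emph{real fibered morphisms} by Kummer and Shamovich \cite{ks}. Power series steps are classical in IPAs \cite{mar,swm}, and are also used for the quadratic equations of power flow \cite{trias}. Our contribution here is the lower bound on the radius of convergence.

\medskip

Theorem~\ref{thm:main} requires a second idea. The algorithm of \cite{env} searches for a rescaling by the ellipsoid method. It obtains its cuts from the IPA of Ill\'es, Nagy, and Terlaky \cite{int}, which returns a vector violating \eqref{eq:handicap} whenever it fails. A failed series step yields no such vector, since the offending Jacobian may occur at a point that we never visit.

Instead, we follow a weighted central path and decrease one weight at a time. If $d$ is a good rescaling and $w$ is the weight vector, then a step in coordinate $i$ can fail only if $d_iw_i$ is well above $\min_jd_jw_j$. After a failure, we halve the initial weight of that coordinate and restart. The number of restarts is logarithmic in the range of $d$. To bound this range, we shorten the large gaps between the entries of $d$, as in \cite[Theorem 5.4]{env}. A small regularization allows this to be done for all Jacobians at once, with no loss in the handicap.

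\medskip

Theorem~\ref{thm:inverse} also applies outside complementarity. The series step does not depend on a choice of norm, and this leads to the next result.

\begin{theorem}\label{thm:nonexp}
Let $f\colon\R^n\to\R^n$ be a rational quadratic map of encoding length $L$, and let $C\ge1$ be an integer. Suppose there is a norm $\|\cdot\|_*$ with $\|h\|_2/C\le\|h\|_*\le C\|h\|_2$ for all $h$, such that $f$ is nonexpansive on $\{x:\|x\|_*\le4\}$ and has a fixed point in $\{x:\|x\|_*\le1\}$. Given only $f$, $C$, and $\varepsilon\in(0,1]$, one can find $x$ with $\|x-f(x)\|_*\le\varepsilon$ in $O(\sqrt n\log(2/\varepsilon))$ series steps and in time $\poly(L,\log C,\log(1/\varepsilon))$.
\end{theorem}

\paragraph{Organization}
Section~\ref{sec:prelim} collects notation and standard facts. Section~\ref{sec:inverse} proves Theorem~\ref{thm:inverse} and defines the series step. Section~\ref{sec:path} analyzes the path-following routine and proves Theorem~\ref{thm:handicap}. Section~\ref{sec:rescaling} bounds the rescaling coefficients, and Section~\ref{sec:alg} proves Theorem~\ref{thm:main}. Section~\ref{sec:further} treats the orthant and nonexpansive maps, and Section~\ref{sec:conclusion} lists open questions.

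\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, $e^i$ for the $i$-th unit vector, and $\|\cdot\|$ for the Euclidean norm on $\R^N$ or $\C^N$ and the corresponding matrix norm. Quotients, square roots, and inequalities of vectors are taken coordinate-wise. The smallest and largest entries of $w$ are $w_{\min}$ and $w_{\max}$.

A quadratic map $G$ has a symmetric bilinear map $B_G$ such that
\[
G(z+h)=G(z)+G'(z)h+B_G(h,h)\, .
\]
This formula and \eqref{eq:midpoint} remain valid for complex arguments.

We assume that $L\ge n$ and, without loss of generality, that $1/\varepsilon$ is an integer. A positive integer $U$ is a \emph{bound} for $F$ if all entries of $F(x)$ and $F'(x)$ are at most $U$ in absolute value for $x\in[0,1]^n$. Summing the absolute values of the coefficients, we can compute a bound $U=2^{O(L)}$.

\paragraph{The class $\Pms(\tau)$}
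Let $\phi_\tau(\alpha)\coloneqq\alpha+4\tau\alpha^+$. Then $\mM\in\Pms(\tau)$ means that $\sum_i\phi_\tau(h_i(\mM h)_i)\ge0$ for all $h$. The following properties can be read off from this form.

\begin{lemma}\label{lem:closure}
The class $\Pms(\tau)$ is closed under principal submatrices, direct sums, and the operation $\mM\mapsto\mD\mM\mD$ for positive diagonal matrices $\mD$.
\end{lemma}

\paragraph{Complex solutions of polynomial systems}
We use two standard facts, see \cite{chirka} and \cite[Section 5.2]{gh}. The first holds because every irreducible component has dimension at least one, and curves have local parametrizations. The second is the multidimensional form of Rouch\'e's theorem.

\begin{lemma}\label{lem:complex}
\begin{enumerate}[(a)]
\item Let $\cC\subseteq\C^{N+1}$ be the common zero set of $N$ polynomials, and let $c\in\cC$. Then there is a nonconstant holomorphic map $\gamma$ from the open unit disc to $\cC$ with $\gamma(0)=c$.
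\item Let $G\colon\C^N\to\C^N$ be a polynomial map, $\Omega\subseteq\C^N$ a bounded open set, and $Y\subseteq\C^N$ a connected set disjoint from $G(\partial\Omega)$. For $y\in Y$, the equation $G(x)=y$ has finitely many solutions in $\Omega$, and the sum of their multiplicities does not depend on $y$. The multiplicity of a solution $x$ is a positive integer, and it equals one if and only if $G'(x)$ is nonsingular.
\end{enumerate}
\end{lemma}

\section{The inverse of a quadratic map}\label{sec:inverse}

In this section we prove Theorem~\ref{thm:inverse}. Let $G$ and $r$ satisfy its assumptions, and define
\[
\cC\coloneqq\{(x,t)\in\C^N\times\C\,:\,G(x)=tr\}\, .
\]
We always write $x=a+\iu b$ and $t=\alpha+\iu\beta$ with $a,b\in\R^N$ and $\alpha,\beta\in\R$. Since $G$ and $r$ are real, $\cC$ is invariant under complex conjugation.

\begin{lemma}\label{lem:imaginary}
Let $(x,t)\in\cC$ with $\|a\|\le1$. Then $\|b\|\le|\beta|$. If $\beta=0$, then also $\|a\|\le|\alpha|$.
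\end{lemma}
\begin{proof}
The midpoint of $a+\iu b$ and $a-\iu b$ is $a$. By \eqref{eq:midpoint},
\[
2\iu\beta r=G(a+\iu b)-G(a-\iu b)=2\iu\,G'(a)b\, .
\]
Thus $b=\beta G'(a)^{-1}r$, which proves the first part. If $\beta=0$, then $b=\0$, and \eqref{eq:midpoint} gives $\alpha r=G(a)-G(\0)=G'(a/2)a$. Hence $a=\alpha G'(a/2)^{-1}r$.
\end{proof}

The next lemma is the key step. It turns the bound on the imaginary part into information on the real part.

\begin{lemma}\label{lem:wall}
There is no point $(x,t)\in\cC$ with $\|a\|=1/2$ and $|t|\le1/25$.
\end{lemma}
\begin{proof}
Suppose that $(x_0,t_0)=(a_0+\iu b_0,\alpha_0+\iu\beta_0)$ is such a point. After conjugating if necessary, $0\le\beta_0\le1/25$. Let
\[
\cK\coloneqq\Big\{(x,t)\in\cC\,:\,\|a-a_0\|\le\tfrac12\, ,\ |\alpha-\alpha_0|\le\tfrac12\, ,\ 0\le\beta\le\tfrac14\Big\}\, .
\]
Every point of $\cK$ has $\|a\|\le1$, and hence $\|b\|\le\beta$ by Lemma~\ref{lem:imaginary}. In particular, $\cK$ is compact. Consider the function
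\[
\psi(x,t)\coloneqq-\|a-a_0\|^2-(\alpha-\alpha_0)^2+2\|b\|^2+2\beta^2-2\beta\, .
\]
On $\cK$ we have $2\|b\|^2+2\beta^2\le4\beta^2\le\beta$, and therefore
\[
\psi(x,t)\le-\|a-a_0\|^2-(\alpha-\alpha_0)^2-\beta\, .
\]
From now on, let $(x,t)$ be a maximizer of $\psi$ over $\cK$. Since $(x_0,t_0)\in\cK$ and $\psi(x_0,t_0)\ge-2\beta_0\ge-2/25$, we obtain
\begin{equation}\label{eq:near}
\|a-a_0\|^2+(\alpha-\alpha_0)^2+\beta\le\frac2{25}<\frac14\, .
\end{equation}
Thus, among the inequalities defining $\cK$, only $\beta\ge0$ can be tight at $(x,t)$.

Assume first that $\beta>0$. Then $(x,t)$ is a local maximizer of $\psi$ on $\cC$. By Lemma~\ref{lem:complex}(a), there is a nonconstant holomorphic map $\gamma$ from the unit disc to $\cC$ with $\gamma(0)=(x,t)$. The function $\psi$ is a sum of $N+1$ functions of one complex variable each, and each of them has Laplacian $-2+4=2$. Hence, the Laplacian of $\psi(\gamma(\cdot))$ equals $2\|\gamma'\|^2$. This function is therefore subharmonic, and it is not constant in any neighborhood of $0$. By the maximum principle, it has no local maximum at $0$, a contradiction.

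Consequently, $\beta=0$. Now Lemma~\ref{lem:imaginary} gives $\|a\|\le|\alpha|$. Together with \eqref{eq:near},
\[
\frac12=\|a_0\|\le\|a-a_0\|+|\alpha-\alpha_0|+|\alpha_0|\le\sqrt{2\cdot\frac2{25}}+\frac1{25}=\frac{11}{25}\, ,
\]
which is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Let $\Omega\coloneqq\{a+\iu b:\|a\|<1/2,\ \|b\|<1/2\}$, and let $|t|<1/25$. The equation $G(x)=tr$ has no solution on $\partial\Omega$: Lemma~\ref{lem:imaginary} excludes $\|b\|=1/2$, and Lemma~\ref{lem:wall} excludes $\|a\|=1/2$. For $t=0$, Lemma~\ref{lem:imaginary} shows that $\0$ is the only solution in $\Omega$. It has multiplicity one, because $G'(\0)$ is nonsingular.

By Lemma~\ref{lem:complex}(b), for every $|t|<1/25$ there is exactly one solution $x(t)\in\Omega$, and $G'(x(t))$ is nonsingular. The holomorphic inverse function theorem and uniqueness imply that $x(t)$ is holomorphic in $t$. Points of $\Omega$ have norm less than one. The statement for real $t$ follows from Lemma~\ref{lem:imaginary}.
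\end{proof}

\paragraph{The series step}
Now let $G\colon\R^N\to\R^N$ be any quadratic map, and let $z,r\in\R^N$ with $G'(z)$ nonsingular. Comparing coefficients in $G(z+\sum_{j\ge1}c_jt^j)=G(z)+tr$ gives
\begin{equation}\label{eq:recursion}
c_1=G'(z)^{-1}r\, ,\qquad c_j=-G'(z)^{-1}\sum_{\ell=1}^{j-1}B_G(c_\ell,c_{j-\ell})\quad(j\ge2)\, .
\end{equation}
The \emph{series step of order $P$} for $(G,z,r)$ computes $z+c_1+\dots+c_P$ and rounds every coordinate to a nearest multiple of $2^{-P}$.

For rational data, this takes time polynomial in $P$ and the encoding length of $(G,z,r)$, whether or not the series converges. Indeed, let $Q$ be a common denominator of $c_1$ and the coefficients of $\tilde B=G'(z)^{-1}B_G$. By induction, $Q^{2j-1}c_j$ is integral. Moreover, $\|c_j\|\le4^j\|\tilde B\|^{j-1}\|c_1\|^j$, by comparison with the recursion for the Catalan numbers.

\begin{lemma}\label{lem:series}
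Let $G\colon\R^N\to\R^N$ be quadratic, $z,r\in\R^N$, and let $\mT\in\R^{N\times N}$ be nonsingular. Assume that for every real $a$ with $\|a\|\le1$, the matrix $G'(z+\mT a)$ is nonsingular and
\[
\|\mT^{-1}G'(z+\mT a)^{-1}r\|\le\frac1{50}\, .
\]
Then the vectors \eqref{eq:recursion} satisfy $\|\mT^{-1}c_j\|\le2^{-j}$. The point $z^*=z+\sum_{j\ge1}c_j$ satisfies $G(z^*)=G(z)+r$ and $\|\mT^{-1}(z^*-z)\|\le1/50$.
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:inverse} to the map $a\mapsto G(z+\mT a)-G(z)$ and the vector $50r$. The $j$-th Taylor coefficient of the resulting curve $x(t)$ is $50^j\mT^{-1}c_j$. By Cauchy's estimate, its norm is at most $25^j$. Finally, $z^*=z+\mT x(1/50)$.
\end{proof}

The matrix $\mT$ does not appear in \eqref{eq:recursion}, so an algorithm does not need to know it.

\section{Following a weighted central path}\label{sec:path}

We work with triples $z=(x,s,y)$ in $\cZ\coloneqq(0,1)^n\times\Rpp^n\times\Rpp^n$ and with the map
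\[
\Phi(z)\coloneqq\big(F(x)-s+y\, ,\ \ x\circ s\, ,\ \ (\1-x)\circ y\big)\, .
\]
The map $\Phi$ is quadratic whenever $F$ is. We call its first block the \emph{residual}. Writing $F(x)$ as $s-y$ plus the residual, we see that for $z\in\cZ$,
\begin{equation}\label{eq:gap}
\gap_F(x)\le x^\top s+(\1-x)^\top y+\|F(x)-s+y\|_1\, .
\end{equation}
For $w\in\Rpp^n$, a point $z\in\cZ$ is \emph{$w$-central} if both $x\circ s$ and $(\1-x)\circ y$ lie between $\frac12w$ and $\frac32w$. For $p\in\R^n$, let
\[
r(z,p)\coloneqq-\big(\0\, ,\ \ p\circ x\circ s\, ,\ \ p\circ(\1-x)\circ y\big)\, .
\]
Adding $r(z,p)$ to $\Phi(z)$ keeps the residual and multiplies the two products of index $i$ by $1-p_i$. Distances near $z$ are measured using
\[
\mT_z\coloneqq\tfrac12\diag{\rho,s,y}\, ,\qquad\text{where }\rho_i\coloneqq\min\{x_i,1-x_i\}\, .
\]

\subsection{The length of the Newton direction}

The next lemma is a weighted form of the classical estimate from \cite{kmny}. We need it at every point of an ellipsoid around $z$.

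\begin{lemma}\label{lem:newton}
Let $d\in\Rpp^n$ and $\tau\ge1$ satisfy $\hk(\diag dF)\le\tau$. Let $z$ be $w$-central, let $p\in\R^n$, and set
\[
\omega\coloneqq\sqrt{d\circ w}\, ,\qquad\nu\coloneqq\sqrt\tau\,\|\omega\circ p\|/\omega_{\min}\, .
\]
Then for every $\bar z=z+\mT_za$ with $\|a\|\le1$, the matrix $\Phi'(\bar z)$ is nonsingular and
\[
\|\mT_z^{-1}\Phi'(\bar z)^{-1}r(z,p)\|\le200\nu\, .
\]
\end{lemma}
\begin{proof}
Write $\bar z=(\bar x,\bar s,\bar y)$ and $\bar\rho_i=\min\{\bar x_i,1-\bar x_i\}$. Each of $\bar x_i$, $1-\bar x_i$, $\bar\rho_i$, $\bar s_i$, and $\bar y_i$ is between $\frac12$ and $\frac32$ times its value at $z$. Thus $\bar z\in\cZ$, and both $\bar x\circ\bar s$ and $(\1-\bar x)\circ\bar y$ are at least $w/8$.

Let $\Delta z=(\Delta x,\Delta s,\Delta y)$ be any solution to $\Phi'(\bar z)\Delta z=r(z,p)$. The last two blocks of this system read
\begin{equation}\label{eq:slacks}
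\frac{\Delta s_i}{\bar s_i}=-p_i\frac{x_is_i}{\bar x_i\bar s_i}-\frac{\Delta x_i}{\bar x_i}\, ,\qquad
\frac{\Delta y_i}{\bar y_i}=-p_i\frac{(1-x_i)y_i}{(1-\bar x_i)\bar y_i}+\frac{\Delta x_i}{1-\bar x_i}\, .
\end{equation}
With $\mJ=F'(\bar x)$, the first block is $\mJ\Delta x=\Delta s-\Delta y$. Therefore $(\mJ\Delta x)_i=g_i-H_i\Delta x_i$, where
\[
g_i\coloneqq p_i\Big(\frac{(1-x_i)y_i}{1-\bar x_i}-\frac{x_is_i}{\bar x_i}\Big)\, ,\qquad
H_i\coloneqq\frac{\bar s_i}{\bar x_i}+\frac{\bar y_i}{1-\bar x_i}\, .
\]
We have $|g_i|\le3|p_i|w_i/(2\bar\rho_i)$ and $H_i\ge w_i/(8\bar\rho_i^2)$. Define $X,Y\ge0$ by
\[
X^2\coloneqq\sum_id_iH_i\Delta x_i^2\ge\frac{\omega_{\min}^2}8\Big\|\frac{\Delta x}{\bar\rho}\Big\|^2\, ,\qquad
Y^2\coloneqq\sum_i\frac{d_ig_i^2}{H_i}\le18\|\omega\circ p\|^2\, .
\]
The numbers $\pi_i\coloneqq d_i\Delta x_i(\mJ\Delta x)_i=d_i(g_i\Delta x_i-H_i\Delta x_i^2)$ satisfy $\pi_i\le d_ig_i^2/(4H_i)$. By the Cauchy--Schwarz inequality, $\sum_i\pi_i\le XY-X^2$. As $\diag d\mJ\in\Pms(\tau)$,
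\[
0\le\sum_i\pi_i+4\tau\sum_i\pi_i^+\le XY-X^2+\tau Y^2\, .
\]
Since $\tau\ge1$, this implies $X\le2\sqrt\tau\,Y$, and hence $\|\Delta x/\bar\rho\|\le2\sqrt{8\cdot18}\,\nu=24\nu$. Note that $\|p\|\le\nu$. By \eqref{eq:slacks}, both $\|\Delta s/\bar s\|$ and $\|\Delta y/\bar y\|$ are at most $12\|p\|+24\nu\le36\nu$. Consequently,
\[
\|\mT_z^{-1}\Delta z\|\le3\sqrt{24^2+2\cdot36^2}\,\nu\le200\nu\, .
\]
For $p=\0$, this shows that $\Phi'(\bar z)$ has a trivial kernel. The lemma follows.
\end{proof}

\subsection{The path-following routine}

Let $m\ge1$ and $1/\theta\ge2$ be integers. A \emph{schedule of depth $m$} is a sequence $p^1,\dots,p^I\in\{0,\theta\}^n$ in which every coordinate is nonzero exactly $m/\theta$ times. Starting from a weight vector $w^0=w$, it defines $w^k\coloneqq(\1-p^k)\circ w^{k-1}$. Since $\frac14\le(1-\theta)^{1/\theta}\le\frac12$,
\begin{equation}\label{eq:weights}
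4^{-m}w\le w^k\le w\quad(0\le k\le I)\, ,\qquad w^I\le2^{-m}w\, .
\end{equation}
The vectors $w^k$ with $k\ge1$ appear only in the analysis. Algorithm~\ref{alg:follow} makes one series step for each element of the schedule, and checks the outcome in exact arithmetic.

\begin{algorithm}[htb]
\caption{$\Follow$}\label{alg:follow}
\begin{algorithmic}[1]
\Require A quadratic map $F$ with bound $U$, a rational $w\ge U\1$, and a schedule $p^1,\dots,p^I$ of depth $m$.
\Ensure A point $x\in[0,1]^n$, or the index of a failed step.
\State $S\gets5w_{\max}$ ; $\eta\gets4^{-m}/(4I)$ ; $P\gets\lceil\log_2(4nS^2/\eta)\rceil$
\State $x\gets\frac12\1$ ; $z^0\gets\big(x,\ 2w+\frac12F(x),\ 2w-\frac12F(x)\big)$
\For{$k=1,\dots,I$}
\If{$\Phi'(z^{k-1})$ is singular} \Return ``step $k$ failed''
\EndIf
\State $r\gets r(z^{k-1},p^k)$
\State $z^k\gets$ the series step of order $P$ for $(\Phi,z^{k-1},r)$
\If{$z^k\notin\cZ$ or $\|\Phi(z^k)-\Phi(z^{k-1})-r\|_\infty>\eta$} \Return ``step $k$ failed''
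\EndIf
\EndFor
\State \Return the first block of $z^I$
\end{algorithmic}
\end{algorithm}

The first lemma holds without any assumption on the handicap.

\begin{lemma}\label{lem:invariant}
If none of the first $k$ steps fails, then $z^k=(x,s,y)$ is $w^k$-central, and
\begin{equation}\label{eq:sizes}
\frac{2\eta}S\le x_i,\ 1-x_i,\ s_i,\ y_i\le S\qquad\forall i\in[n]\, .
\end{equation}
If no step fails, then the output satisfies $\gap_F(x)\le4n2^{-m}w_{\max}$.
\end{lemma}
\begin{proof}
At $z^0$, the residual is zero, and the products are $w\pm\frac14F(\frac12\1)$. They lie between $\frac34w$ and $\frac54w$, as $w\ge U\1$. A successful step $k$ multiplies each product of index $i$ by $1-p_i^k$, up to an additive error $\eta$. By \eqref{eq:weights}, it changes the ratio of this product to the current weight by at most $\eta/w_i^k\le4^m\eta=1/(4I)$. Hence, all these ratios stay in $[\frac12,\frac32]$. Similarly, the entries of the residual stay at most $I\eta=4^{-m}/4$ in absolute value.

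One of $x_i$ and $1-x_i$ is at least $\frac12$, so $\min\{s_i,y_i\}\le3w_{\max}$. Also, $|s_i-y_i|\le U+1\le2w_{\max}$. This gives the upper bounds in \eqref{eq:sizes}. The lower bounds follow since all products are at least $4^{-m}/2\ge2\eta$. Finally, \eqref{eq:gap} and \eqref{eq:weights} bound the gap of the output by $3n2^{-m}w_{\max}+n4^{-m}/4\le4n2^{-m}w_{\max}$.
\end{proof}

In particular, the coordinates of every accepted $z^k$ with $k\ge1$ have $O(P)$ bits. Every step, including a failed one, therefore takes time polynomial in $L$, $P$, and the encoding length of $w$.

\begin{lemma}\label{lem:success}
Let $d\in\Rpp^n$ and $\tau\ge1$ satisfy $\hk(\diag dF)\le\tau$. Suppose that Algorithm~\ref{alg:follow} reaches step $k$, and that for $\omega=\sqrt{d\circ w^{k-1}}$,
\begin{equation}\label{eq:success}
\sqrt\tau\,\|\omega\circ p^k\|\le10^{-4}\,\omega_{\min}\, .
\end{equation}
Then step $k$ does not fail.
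\end{lemma}
\begin{proof}
Let $z=z^{k-1}$ and $r=r(z,p^k)$. By Lemmas~\ref{lem:invariant} and \ref{lem:newton}, the assumptions of Lemma~\ref{lem:series} hold for $\Phi$, $z$, $r$, and $\mT_z$. Thus $\Phi'(z)$ is nonsingular, and the series converges to a point $z^*=(x^*,s^*,y^*)$ with $\Phi(z^*)=\Phi(z)+r$ and $\|\mT_z^{-1}(z^*-z)\|\le1/50$. By \eqref{eq:sizes}, all of $x_i^*$, $1-x_i^*$, $s_i^*$, $y_i^*$ lie in $[\eta/S,2S]$.

The entries of $\mT_z$ are at most $S/2$. Truncation and rounding together cause an error
\[
\|z^k-z^*\|_\infty\le\frac S2\,2^{-P}+2^{-P}\le S2^{-P}\le\frac\eta{4nS}\, .
\]
Hence, $z^k$ and $z^*$ both lie in the convex set $\{(x,s,y)\in\cZ:s,y\le3S\1\}$. On this set, the absolute row sums of $\Phi'$ are at most $\max\{nU+2,3S+1\}\le4nS$. It follows that $\|\Phi(z^k)-\Phi(z^*)\|_\infty\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:handicap}]
Call $\Follow$ with
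\[
w=U\1\, ,\qquad m=\lceil\log_2(4nU/\varepsilon)\rceil\, ,\qquad\theta=1/\lceil10^4\sqrt{n\tau}\,\rceil\, ,
\]
and the schedule consisting of $I=m/\theta$ copies of $\theta\1$. If no step fails, then the output is an $\varepsilon$-solution by Lemma~\ref{lem:invariant}. Every $w^k$ is a multiple of $\1$, and so \eqref{eq:success} holds for $d=\1$ in every step. By Lemma~\ref{lem:success}, a failure implies $\hk(F)>\tau$. The running time bounds follow from $I=O(\sqrt{n\tau}\,(L+\log(1/\varepsilon)))$ and $P=O(\Lambda)$.
\end{proof}

\section{Bounding the rescaling coefficients}\label{sec:rescaling}

The definition of $\hks(F)$ places no limit on the ratios between the entries of $d$. We now show that after a small regularization, ratios with polynomially many bits suffice. The construction follows \cite[Theorem 5.4]{env}; the regularization replaces the analysis of basic solutions used there. For $\delta>0$, let $F_\delta(x)\coloneqq F(x)+\delta x$.

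\begin{lemma}\label{lem:condense}
Let $U$ be a bound for $F$, and let $\tau\ge1$ and $\delta\in(0,1]$. Set
\[
\Gamma\coloneqq\lceil55n\tau^2U/\delta\rceil\, ,\qquad K\coloneqq\Gamma^{4n}\, .
\]
If $\hks(F)<\tau$, then there is $\bar d\in[1,K]^n$ with $\hk(\diag{\bar d}F_\delta)\le\tau$.
\end{lemma}
\begin{proof}
Take $d\in\Rpp^n$ with $\hk(\diag dF)\le\tau$, and order the indices so that $d_1\le\dots\le d_n$. Cut $[n]$ into blocks between all consecutive indices with $d_{i+1}/d_i>\Gamma^4$. Define $\bar d_1=1$ and
\[
\frac{\bar d_{i+1}}{\bar d_i}\coloneqq\begin{cases}d_{i+1}/d_i&\text{if $i$ and $i+1$ are in the same block,}\\ \Gamma^2&\text{otherwise.}\end{cases}
\]
Then $\bar d\in[1,K]^n$. Let $\mD=\diag d$ and $\bar\mD=\diag{\bar d}$. Fix $x\in[0,1]^n$, and put
\[
\mJ\coloneqq F'(x)\, ,\qquad\mN\coloneqq\mD^{1/2}\mJ\mD^{-1/2}\, ,\qquad\bar\mN\coloneqq\bar\mD^{1/2}\mJ\bar\mD^{-1/2}\, .
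\]
By Lemma~\ref{lem:closure}, $\mN=\mD^{-1/2}(\mD\mJ)\mD^{-1/2}\in\Pms(\tau)$.

We first show that all entries of $\mN$ are at most $11\tau U$ in absolute value. For $i\le j$, we have $|\mN_{ij}|=\sqrt{d_i/d_j}\,|\mJ_{ij}|\le U$. Let $i>j$ with $|\mN_{ij}|>U$, and take $h=e^i-\operatorname{sgn}(\mN_{ij})e^j$. Then
\[
h_i(\mN h)_i\le U-|\mN_{ij}|<0\, ,\qquad h_j(\mN h)_j\le2U\, ,
\]
and the other products vanish. By \eqref{eq:handicap}, $|\mN_{ij}|\le U+2(1+4\tau)U\le11\tau U$.

The matrices $\mN$ and $\bar\mN$ have the same diagonal blocks. Let $\mN_0$ be the direct sum of these blocks, so that $\mN_0\in\Pms(\tau)$ by Lemma~\ref{lem:closure}. Let $\mE\coloneqq\bar\mN-\mN_0$. If $i>j$ are in different blocks, then $\Gamma^2\le\bar d_i/\bar d_j\le\Gamma^{-2}d_i/d_j$. This gives $|\mE_{ji}|\le U/\Gamma$ and $|\mE_{ij}|\le|\mN_{ij}|/\Gamma$. Hence,
\[
\|\mE\|\le\frac{11n\tau U}\Gamma\le\frac\delta{5\tau}\, .
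\]
The slopes of $\phi_\tau$ lie between $1$ and $5\tau$. Therefore, for every $h\in\R^n$,
\[
\sum_i\phi_\tau\big(h_i((\bar\mN+\delta\mI)h)_i\big)\ge\sum_i\phi_\tau\big(h_i(\mN_0h)_i\big)-5\tau\|h\|\,\|\mE h\|+\delta\|h\|^2\ge0\, .
\]
Thus $\bar\mN+\delta\mI\in\Pms(\tau)$, and so is $\bar\mD^{1/2}(\bar\mN+\delta\mI)\bar\mD^{1/2}=\bar\mD F_\delta'(x)$. Since $\bar d$ does not depend on $x$, the lemma follows.
\end{proof}

\section{An algorithm with optimized handicap number dependence}\label{sec:alg}

Algorithm~\ref{alg:main} runs $\Follow$ on the regularized map, with a schedule that cycles through the coordinates. It maintains a vector $v$ of relative weights, which plays the role of $1/d$ for the unknown rescaling $d$.

\begin{algorithm}[htb]
\caption{Quadratic-CP-solve}\label{alg:main}
\begin{algorithmic}[1]
\Require A quadratic map $F$ with bound $U$, an accuracy $\varepsilon\in(0,1]$, and an integer $\tau\ge1$.
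\Ensure An $\varepsilon$-solution to \ref{eq:CP}, or the conclusion $\hks(F)\ge\tau$.
\State $\delta\gets\varepsilon/n$ ; $K\gets$ the value in Lemma~\ref{lem:condense}
\State $\theta\gets1/\lceil2\cdot10^4\sqrt\tau\,\rceil$ ; $m\gets\lceil\log_2(8n(U+1)K/\varepsilon)\rceil$
\State Let the schedule consist of $m/\theta$ repetitions of $\theta e^1,\dots,\theta e^n$.
\State $v\gets\1$
\While{$v_{\min}\ge1/K$}
\State Call $\Follow$ for $F_\delta$, with bound $U+1$, weights $w=(U+1)Kv$, and this schedule.
\If{it returns a point $x$} \Return $x$
\Else
\State Let $\theta e^i$ be the element of the schedule at which it failed.
\State $v_i\gets v_i/2$
\EndIf
\EndWhile
\State \Return ``$\hks(F)\ge\tau$''
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:halving}
Suppose that $\bar d\ge\1$ and $\hk(\diag{\bar d}F_\delta)\le\tau$. Then $\bar d\circ v\ge\1$ throughout Algorithm~\ref{alg:main}.
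\end{lemma}
\begin{proof}
The inequality holds initially. Assume that it holds before a call to $\Follow$, and let $i$ be an index with $\bar d_iv_i<2$. It suffices to show that no step with $p^k=\theta e^i$ fails in this call.

At any time, the numbers of completed steps in two coordinates differ by at most one. Since $1-\theta\ge\frac12$, for every $j\in[n]$ we get
\[
\frac{\bar d_iw_i^{k-1}}{\bar d_jw_j^{k-1}}\le2\cdot\frac{\bar d_iv_i}{\bar d_jv_j}<4\, .
\]
Thus $\omega=\sqrt{\bar d\circ w^{k-1}}$ satisfies $\omega_i\le2\omega_{\min}$, and
\[
\sqrt\tau\,\|\omega\circ p^k\|=\sqrt\tau\,\theta\omega_i\le10^{-4}\,\omega_{\min}\, .
\]
By Lemma~\ref{lem:success}, the step does not fail.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The number $U+1$ is a bound for $F_\delta$. In every call we have $(U+1)\1\le w\le(U+1)K\1$, so the input to $\Follow$ is valid. If a point $x$ is returned, then $\gap_{F_\delta}(x)\le\varepsilon/2$ by Lemma~\ref{lem:invariant}. Hence,
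\[
\gap_F(x)\le\gap_{F_\delta}(x)+\delta\sum_ix_i(1-x_i)\le\frac\varepsilon2+\frac{n\delta}4<\varepsilon\, .
\]
If $\hks(F)<\tau$, then Lemmas~\ref{lem:condense} and \ref{lem:halving} give $v_i\ge1/\bar d_i\ge1/K$ throughout. The final line is therefore reached only when its conclusion is correct.

Every unsuccessful call halves one entry of $v$. Regardless of the value of $\hks(F)$, there are thus at most $n\log_2K+1$ calls. Both $\log K$ and $m$ are $O(n\Lambda)$. So there are $O(n^2\Lambda)$ calls, each making at most $nm/\theta=O(n^2\sqrt\tau\,\Lambda)$ series steps of order $P=O(n\Lambda)$. In total, we have $O(n^4\sqrt\tau\,\Lambda^2)$ steps, each taking $\poly(\Lambda)$ time.

For the last statement, run the algorithm for $\tau=1,4,16,\dots$ until it returns a point. This happens for some $\tau\le4(1+\hks(F))$, and the values $\sqrt\tau$ form a geometric sequence.
\end{proof}

\section{Further consequences}\label{sec:further}

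\subsection{The nonnegative orthant}

\begin{corollary}\label{cor:orthant}
Let $F$ be a rational quadratic map, and let $R\ge1$ be a given integer. Assume that the system $x\ge\0$, $F(x)\ge\0$, $x^\top F(x)=0$ has a solution $x^*\le R\1$. Let $\hk$ and $\hks$ be the handicap and the optimized handicap of $F$ over the box $[0,2R]^n$, and assume $\hk<\infty$. Then one can find $x\ge\0$ with $F(x)\ge-\varepsilon\1$ and $\|x\circ F(x)\|_\infty\le\varepsilon$ in time
\[
\sqrt{1+\hks}\cdot\poly\big(L,\log R,\log(1/\varepsilon),\log(2+\hk)\big)\, .
\]
\end{corollary}
\begin{proof}
Replace $F$ by $x\mapsto2R\,F(2Rx)$. This maps the box to $[0,1]^n$ and preserves both handicap numbers and the products $x_iF_i(x)$. It is enough to meet the requirements for the new map, for which $x^*\le\frac12\1$.

Let $x$ be an $\varepsilon'$-solution. Its gap is the sum of the terms $g_i\coloneqq x_iF_i(x)^++(1-x_i)(-F_i(x))^+$. Since $(x_i-x_i^*)F_i(x^*)=x_iF_i(x^*)\ge0$, we have
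\[
\pi_i\coloneqq(x_i-x_i^*)(F_i(x)-F_i(x^*))\le(x_i-x_i^*)F_i(x)\le g_i\, .
\]
Thus $\sum_i\pi_i^+\le\varepsilon'$. By \eqref{eq:handicap} and \eqref{eq:midpoint}, $-\pi_i\le(1+4\hk)\varepsilon'$ for every $i$.

If $F_i(x)\ge0$, then $0\le x_iF_i(x)\le\varepsilon'$. If $F_i(x)<0$, then
\[
\tfrac12|F_i(x)|\le(1-x_i)|F_i(x)|+(x_i-x_i^*)|F_i(x)|\le g_i-\pi_i\le(2+4\hk)\varepsilon'\, .
\]
Hence, $x$ is as required once $\varepsilon'\le\varepsilon/(4+8\hk)$. We apply Theorem~\ref{thm:main} with $\varepsilon'=\varepsilon/2^j$ for $j=1,2,\dots$, and stop as soon as the output meets the requirements.
\end{proof}

For a solvable LCP whose matrix has finite handicap, one can take $\log R$ polynomial in $L$, and $\log(2+\hk)=O(nL)$ by \cite[Theorem 1.2]{env}. The bound then becomes $\sqrt{1+\hks}\cdot\poly(L,\log(1/\varepsilon))$. For LCPs, this dependence on $\hks$ was obtained in \cite{mvv} using the ellipsoid framework of \cite{env}.

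\subsection{Nonexpansive quadratic maps}

\begin{proof}[Proof of Theorem~\ref{thm:nonexp}]
We track the zeros of $G_\mu(x)\coloneqq(1+\mu)x-f(x)$ as $\mu$ decreases from $2$; they form the approximating curve of Browder \cite{browder}. On the ball $\|x\|_*\le4$, nonexpansiveness gives
\begin{equation}\label{eq:expand}
\mu\|x-x'\|_*\le\|G_\mu(x)-G_\mu(x')\|_*\le4\|x-x'\|_*\, .
\end{equation}
In particular, $G_\mu'$ is nonsingular on this ball, and its inverse has $\|\cdot\|_*$-operator norm at most $1/\mu$. By John's theorem \cite{john}, there is a nonsingular matrix $\mT$ with $\|h\|_*\le\|\mT^{-1}h\|\le\sqrt n\,\|h\|_*$ for all $h$. Let $\theta=1/\lceil50\sqrt n\,\rceil$, and let $x^*$ be a fixed point with $\|x^*\|_*\le1$. We maintain
\begin{equation}\label{eq:nonexp-inv}
\|x\|_*\le3\, ,\qquad\|G_\mu(x)\|_*\le\mu\, .
\end{equation}
This holds for $x=\0$ and $\mu=2$, since $\|f(\0)\|_*\le\|f(\0)-f(x^*)\|_*+\|x^*\|_*\le2$.

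Given \eqref{eq:nonexp-inv}, Lemma~\ref{lem:series} applies to $G_\mu$, $z=x$, $r=-\theta G_\mu(x)$, and $\mT$. The series converges to a point within $\|\cdot\|_*$-distance $1/50$ of $x$, at which $G_\mu$ equals $(1-\theta)G_\mu(x)$. The series step of order $P$ is within distance $(1+C\sqrt n)2^{-P}$ of this point. We choose $P=O(\log(4nC/\mu))$ so that this is at most $\theta\mu/8$. The resulting point $x^+$ has $\|x^+\|_*\le4$, and by \eqref{eq:expand},
\[
\|G_\mu(x^+)\|_*\le(1-\theta/2)\mu\, .
\]
Since $G_\mu(x^*)=\mu x^*$, \eqref{eq:expand} also gives $\|x^+-x^*\|_*\le2$, and so $\|x^+\|_*\le3$. For $\mu^+\coloneqq(1-\theta/8)\mu$, we obtain
\[
\|G_{\mu^+}(x^+)\|_*\le(1-\theta/2)\mu+3\theta\mu/8=\mu^+\, .
\]
Thus \eqref{eq:nonexp-inv} is restored. After $O(\sqrt n\log(2/\varepsilon))$ steps we have $\mu\le\varepsilon/4$, and then $\|x-f(x)\|_*\le4\mu\le\varepsilon$. All iterates satisfy $\|x\|\le3C$, so their encoding lengths are polynomially bounded. The algorithm uses neither $\mT$ nor the norm.
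\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

We showed that the optimized handicap number controls the running time for quadratic complementarity problems, with no separate smoothness parameter. The size of the second derivative enters only through its logarithm. Our bounds are polynomial in $\hks$ rather than in its logarithm, and so they do not settle whether all LCPs with finite handicap can be solved in polynomial time.

The negative outcomes in Theorems~\ref{thm:handicap} and \ref{thm:main} come without a violating vector. When a step fails in the algorithm of Theorem~\ref{thm:handicap}, our proof shows that some Jacobian near the iterate is not in $\Pms(\tau)$, but the maximum principle does not locate it. It would be interesting to know whether such a Jacobian and a vector violating \eqref{eq:handicap} can be found efficiently, as in the affine case \cite{int}.

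Our steps use a number of terms that grows with the input size. We do not know whether a method of fixed order achieves a polynomial bound for all quadratic maps of bounded handicap. Finally, one may ask whether quadratic problems with arbitrary finite handicap reduce in polynomial time to LCPs with finite handicap.

\begin{thebibliography}{99}

\bibitem{bcw} H.~Bass, E.~H. Connell, and D.~Wright. The Jacobian conjecture: reduction of degree and formal expansion of the inverse. \emph{Bull. Amer. Math. Soc.}, 7:287--330, 1982.

\bibitem{browder} F.~E. Browder. Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. \emph{Arch. Rational Mech. Anal.}, 24:82--90, 1967.

\bibitem{chirka} E.~M. Chirka. \emph{Complex Analytic Sets}. Kluwer, 1989.

\bibitem{cps} R.~W. Cottle, J.-S. Pang, and R.~E. Stone. \emph{The Linear Complementarity Problem}. SIAM, 2009.

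\bibitem{env} M.~E.-Nagy and L.~A. V\'egh. Handicap reduction for linear complementarity problems. arXiv:2605.10701, 2026.

\bibitem{fp} F.~Facchinei and J.-S. Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.

\bibitem{gh} P.~Griffiths and J.~Harris. \emph{Principles of Algebraic Geometry}. Wiley, 1978.

\bibitem{int} T.~Ill\'es, M.~Nagy, and T.~Terlaky. A polynomial path-following interior point algorithm for general linear complementarity problems. \emph{J. Global Optim.}, 47:329--342, 2010.

\bibitem{jrty} B.~Jansen, K.~Roos, T.~Terlaky, and A.~Yoshise. Polynomiality of primal-dual affine scaling algorithms for nonlinear complementarity problems. \emph{Math. Program.}, 78:315--345, 1997.

\bibitem{john} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant on his 60th Birthday}, pages 187--204. Interscience, 1948.

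\bibitem{kmny} M.~Kojima, N.~Megiddo, T.~Noma, and A.~Yoshise. \emph{A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems}. Lecture Notes in Computer Science 538. Springer, 1991.

\bibitem{ks} M.~Kummer and E.~Shamovich. Real fibered morphisms and Ulrich sheaves. \emph{J. Algebraic Geom.}, 29:167--198, 2020.

\bibitem{luthi} H.-J. L\"uthi. On the solution of variational inequalities by the ellipsoid method. \emph{Math. Oper. Res.}, 10:515--522, 1985.

\bibitem{mvv} H.~Ma, L.~A. V\'egh, and A.~Vladu. Newton steps are faster for linear complementarity problems. arXiv:2611.07815, 2026.

\bibitem{mar} R.~D.~C. Monteiro, I.~Adler, and M.~G.~C. Resende. A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. \emph{Math. Oper. Res.}, 15:191--214, 1990.

\bibitem{nn} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

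\bibitem{prty} J.~Peng, C.~Roos, T.~Terlaky, and A.~Yoshise. Self-regular proximities and new search directions for nonlinear $P_*(\kappa)$ complementarity problems. Technical report, University of Tsukuba, 2001.

\bibitem{py} F.~A. Potra and Y.~Ye. Interior-point methods for nonlinear complementarity problems. \emph{J. Optim. Theory Appl.}, 88:617--642, 1996.

\bibitem{smale} S.~Smale. Newton's method estimates from data at one point. In \emph{The Merging of Disciplines: New Directions in Pure, Applied, and Computational Mathematics}, pages 185--196. Springer, 1986.

\bibitem{swm} J.~Stoer, M.~Wechs, and S.~Mizuno. High order infeasible-interior-point methods for solving sufficient linear complementarity problems. \emph{Math. Oper. Res.}, 23:832--862, 1998.

\bibitem{trias} A.~Trias. The holomorphic embedding load flow method. In \emph{IEEE Power and Energy Society General Meeting}, 2012.

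\bibitem{wang} S.~S.-S. Wang. A Jacobian criterion for separability. \emph{J. Algebra}, 65:453--494, 1980.

\bibitem{zhu} J.~Zhu. A path following algorithm for a class of convex programming problems. \emph{Z. Oper. Res.}, 36:359--377, 1992.

\end{thebibliography}

\end{document}
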